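# How Much Wine Fits in the Bottle: Limits of Projection Hash Bloom Filters on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Projection Hash Bloom Filter (PHBF) projects each key onto $k$ chosen directions and records which bins are hit. If keys and queries form two distant clusters, its bit array need not grow with the number $n$ of keys. We determine how far this guarantee extends to data with several modes. Keys come from $K$ unit Gaussians in dimension $d\ge2$ and queries from $M$, and every key centre is at distance at least $\ell$ from every query centre. We fix a false positive rate of at most $1/2$, and take $K$, $M$, $d$ and the logarithm of a bound on the centres' norms to be $n^{o(1)}$.

Suppose that $\ell\sin(\pi/2K)=\alpha\sqrt{2\ln n}$ and that between $M$ and $\exp(n^{o(1)})$ linear projections are allowed. We prove that the least worst-case memory, over all choices of directions and bins, is $n^{\max(1-\alpha^2,0)+o(1)}$ bits. With only $k\le M\le K$ projections, the separation needed for $n^{o(1)}$ bits is $K\sqrt{\min(d,M/k)\ln n}$, up to a factor polylogarithmic in $K$. Given the centres, a polynomial-time local search attains this second bound. By comparison, a filter of unrestricted form needs separation only $(1+o(1))\sqrt{2\ln n}$.

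## 1 INTRODUCTION

A filter can be much smaller than a standard Bloom filter when its keys look different from its queries. Bhattacharya, Gudesa, Bagchi and Bedathur [5] obtained this saving without a separate classifier. Their PHBF is a partitioned Bloom filter in which each partition cuts one projection of the data into $\delta$ bins. For two Gaussians whose means are $Cd\ln n$ apart, their analysis gives a bound on the number of hash functions that does not involve $n$.

That analysis takes $\delta=1$, so each partition stores a single interval. Their experiments use $\delta=32$, and they credit the bins with handling data that has several modes. This leaves three questions:

- How much separation do projections need when the keys have $K$ modes, and how much memory do they need below that separation?
- How much more separation is needed when there are few hash functions?
- Can the best directions be found efficiently?

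In this paper we answer these questions for mixtures of unit Gaussians. The difficulty comes from the rule that every partition must accept every key. A direction therefore helps against a query mode only if it moves that mode away from all $K$ key modes at once. The table shows the resulting worst-case cost, in the parameter range stated in the abstract.

| Filter | Separation for $n^{o(1)}$ bits, in units of $\sqrt{2\ln n}$ |
|---|---|
| Unrestricted | at most $1+o(1)$ |
| $k$ projections, $M\le k\le\exp(n^{o(1)})$ | $(1+o(1))/\sin(\pi/2K)$, about $2K/\pi$ |
| $k$ projections, $k\le M\le K$ | $K\sqrt{\min(d,M/k)}$, up to a polylogarithmic factor in $K$ |

For example, with $K$ modes on each side, $d\ge K$ and a constant number of hash functions, the last entry is $K^{3/2}$ to within a factor $O(\sqrt{\ln K})$.

### 1.1 Contributions

(1) We find the exact worst-case memory exponent when the number of projections is between $M$ and $\exp(n^{o(1)})$. One consequence is that in the plane, with $\lceil\ln n\rceil$ key modes, a separation of order $\ln n$ can still require $\Omega(n/\ln^5 n)$ bits of a PHBF (Theorem 4.1 and Section 4.1).

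(2) For $k\le M\le K$, we construct mixtures on which every direction helps against only a small fraction of the query modes. These give the trade-off between separation and the number of hash functions, up to logarithmic factors (Theorem 4.2).

(3) We give a vector selection procedure that uses the centres and attains this trade-off in expected polynomial time. At separation of order $K\sqrt{M\ln(n/\varepsilon)}$, it reaches false positive rate $\varepsilon$ with $\lceil\log_2\log_2(4/\varepsilon)\rceil$ hash functions (Section 3 and Theorem 4.2).

## 2 RELATED WORK

Over a large universe, a filter with false positive rate (FPR) $\varepsilon$ needs about $n\log_2(1/\varepsilon)$ bits in the worst case [7]. Learned Bloom filters [11, 16] reduce this by using a model of the data. Bercea, Houen and Pagh [4] prove lower bounds in terms of the key and query distributions. Their bounds apply to all filters, so they cannot detect a cost that is particular to projections. The closest work is the single-mode analysis of [5]. We know of no earlier bound for PHBF on mixtures.

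Keeping classes apart under projection has been studied for convex classes [2], for clustering Gaussian mixtures along random lines [12], and for labelled point sets [14]. In our problem several lines are available, but each must reject its queries without help from the others.

Our geometric tools come from the theory of covering by planks, which goes back to Tarski and Bang [3]. The constant $\sin(\pi/2K)$ is that of Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii [9]; see also [15]. Martínez and Ortega-Moreno [13] recently proved the strong polarization inequality. Its weighted form [8] states that for unit vectors $v_i$ and probability weights $p_i$, some unit vector $u$ has $\sum_i p_i^2/\langle u,v_i\rangle^2\le1$. This already implies the existence of the directions behind the $\sqrt{M/k}$ term of our upper bound. We add an efficient procedure that finds such directions, and a nearly matching lower bound in which all queries share the same $K$ keys. The potential function of the procedure borrows the choice of signs from Bang [3] and the use of a matrix square root from Ball [1].

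To turn geometry into memory bounds, we use the counting argument of Occam's razor [6] and Katz's bound for directional maximal functions [10].

## 3 PROPOSED METHOD

This section defines the data model and the class of filters, and then describes the construction used in our upper bounds.

### 3.1 Projection Filters

An *instance* is a pair of distributions on $\mathbb R^d$, where $d\ge2$:

- The key distribution $\mathcal D^+$ is a mixture of $K$ Gaussians $\mathcal N(\mu_i,I)$.
- The query distribution $\mathcal D^-$ is a mixture of at most $M$ Gaussians $\mathcal N(\nu_j,I)$, with weights $q_j>0$.
- We have $\|\mu_i-\nu_j\|\ge\ell$ for all $i,j$. All centres have norm at most $\Delta$, where $\Delta\ge\max(2,2\ell)$.

The $n$ keys are independent samples from $\mathcal D^+$. The builder knows the centres and weights, just as the analysis in [5] takes the means as known.

A *projection filter* with $k$ directions and $b\ge1$ bits stores a string of $b$ bits. It may also use, free of charge, a random seed independent of the keys. The string and the seed determine unit vectors $w_1,\dots,w_k$ and Borel sets $A_1,\dots,A_k\subseteq\mathbb R$. The filter accepts the set
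$$A=\{z:\langle w_t,z\rangle\in A_t\text{ for all }t\le k\},$$
which must contain every key. Its FPR is the expectation of $\mathcal D^-(A)$ over the keys and the seed.

This class contains the linear PHBF analysed in [5, Section 4], with any number of bins and any rule for selecting vectors. It does not contain the normalised hash $|\langle w,z\rangle|/\|z\|$ of their Equation (1). That hash is even in $z$, so it sees identical distributions whenever $\mathcal D^-$ is the reflection of $\mathcal D^+$ through the origin, however large $\ell$ is.

The *gap* of query mode $j$ in direction $w$ is
$$\operatorname{gap}(w,j)=\min_i|\langle w,\mu_i-\nu_j\rangle|.$$
For a target FPR $\varepsilon\in(0,1/2]$, put
$$r=\big\lceil\sqrt{2\ln(4/\varepsilon)}\big\rceil+1,\qquad g=r+2+\sqrt{2\ln(4rn/\varepsilon)}.$$
Thus $g=\sqrt{2\ln n}+O(\sqrt{\ln(1/\varepsilon)})$. We will see that a gap of $g$ lets a single bit reject a query mode.

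### 3.2 Construction

*Selecting a vector.* Given a group $G$ of query modes, Algorithm 1 looks for a direction in which most of them have gap at least $g$. It repeatedly perturbs the current vector within the span of the pairs that are too close. We write $q(G)$ and $p(Z)$ for sums of weights. The matrix $H$ is inverted on the span of the $v_{ij}$, and $\operatorname{sgn}0=1$.

**Algorithm 1: Local search for a group G**
```
τ ← g/ℓ
for i ≤ K and j ∈ G:
    v_ij ← (μ_i − ν_j)/‖μ_i − ν_j‖
    p_ij ← (1/|G| + q_j/q(G))/(2K)
H ← (Σ p_ij v_ij v_ijᵀ)^(1/2);   u ← 0
repeat
    Z ← {(i,j) : |⟨u, v_ij⟩| < τ}
    if p(Z) ≤ 4τ·sqrt(min(|Z|, d)):
        return u/‖u‖        (any unit vector if u = 0)
    ξ ← standard Gaussian vector in span{v_ij : (i,j) ∈ Z}
    u ← H⁻¹ Σ p_ij sgn(⟨u + 3τξ, v_ij⟩) v_ij
```

*Filling the bit array.* Suppose that some of the query modes have each been assigned a direction. Replace every direction by a unit vector within distance $1/(2\Delta)$ of it, obtained by rounding coordinates and normalising.

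For a mode $j$ assigned to the rounded direction $w$, let $c_j$ be an integer nearest to $\langle w,\nu_j\rangle$. Cut the window $[c_j-r,c_j+r]$ into $\delta$ equal bins, with one bit each. Each key sets the bit of every bin in which its projection falls. A query is rejected if it falls in a bin whose bit is 0. The result is a projection filter, and it accepts every key.

*Time complexity.* We count operations on real numbers, including matrix square roots and Gaussian sampling. Algorithm 1 makes at most $(\ell/g)^2$ updates in expectation (Calculation 4.5), each taking polynomial time. An insertion or a query takes $O(kd+M)$ time.

*Space complexity.* The directions and window positions take $O((kd+M)\log(d\Delta))$ bits. The array takes at most $M\delta$ bits.

## 4 THEORETICAL BOUNDS ON MEMORY AND SEPARATION

Table 1 collects the notation. The letters $c$, $C$ and $C_0$ denote positive absolute constants, and $x_+=\max(x,0)$.

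Our lower bounds remain valid under two relaxations. The query algorithm may be tailored to the instance, and the set $A$ may miss up to $b$ keys. So a backup filter that spends at least one bit per key does not avoid them.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $d$ | Number of keys; dimension |
| $K$, $M$ | Numbers of key modes and query modes |
| $\ell$, $\Delta$ | Separation; bound on the norms of the centres |
| $k$, $b$, $\delta$ | Directions; total bits; bins per window |
| $r$, $g$ | Half-width of a window; gap at which one bin suffices |

**Theorem 4.1 (Many hash functions).** *Let $\gamma=\ell\sin(\pi/2K)$ and $0<\varepsilon\le1/2$.*

*(a) There is a projection filter with $M$ directions that has FPR at most $\varepsilon$ on every instance and uses*
$$O(Md\log(d\Delta))+M\Big\lceil\frac{4r}{\varepsilon}\,n\,e^{-(\gamma-r-2)_+^2/2}\Big\rceil\ \text{ bits.}$$

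*(b) There is an instance with one query mode on which every projection filter with $k$ directions and FPR at most $1/2$ has*
$$b\ge\frac{c\,n\,e^{-(\gamma+4)^2/2}}{K(\ell+4)^2\ln^2(2k)}.$$

*In particular, fix $\varepsilon$ and $\alpha>0$, and let $\gamma=\alpha\sqrt{2\ln n}$. If $K,M,d,\log\Delta$ are $n^{o(1)}$ and $M\le k\le\exp(n^{o(1)})$, then the least worst-case memory is $n^{\max(1-\alpha^2,0)+o(1)}$ bits.*

**Theorem 4.2 (Few hash functions).** *Let $0<\varepsilon\le1/2$.*

*(a) Under either of the following conditions, a projection filter with $k$ directions, $O((kd+M)\log(d\Delta))$ bits and FPR at most $\varepsilon$ can be built for every instance in expected time polynomial in $n,K,M,d,1/\varepsilon$:*

1. *$k\le M$ and $\ell\ge16gK\min\{\sqrt{M/(k\varepsilon)},\ \sqrt d/\varepsilon\}$;*
2. *$k=\lceil\log_2\log_2(4/\varepsilon)\rceil$ and $\ell\ge12gK\sqrt M$.*

*(b) Let $k\le M\le K$, $K\ge2$ and $0<\eta<1$, and suppose that*
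$$\ell\le\frac{c\,K\sqrt{\min(d,M/k)}}{\sqrt{\ln K}\,\ln^2(2k)}\,\sqrt{\eta\ln n}.$$
*Then there is an instance on which every projection filter with $k$ directions and FPR at most $1/2$ has $b\ge n^{1-\eta}/(160Kk^2)$.*

These costs come from the form of the filter, as the following elementary comparison shows.

**Proposition 4.3.** *If $\ell\ge\sqrt{2\ln(2n/\varepsilon)}+\sqrt{2\ln(2K/\varepsilon)}+4$, then a filter of unrestricted form with $O((K+M)d\log(d\Delta))$ bits accepts every key and has FPR at most $\varepsilon$ on every instance.*

The proofs rest on six calculations. Calculations 4.4 and 4.5 analyse the construction. Calculations 4.6 to 4.8 show that small gaps cost memory. Calculation 4.9 builds a mixture with small gaps in every direction.

**Calculation 4.4 (From gaps to a filter).** *Suppose that query modes of total weight at least $1-\varepsilon/2$ are assigned directions in which their gaps are at least $\gamma$. Then the filter of Section 3.2 with*
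$$\delta=\big\lceil(4r/\varepsilon)\,n\,e^{-(\gamma-r-2)_+^2/2}\big\rceil$$
*has FPR at most $\varepsilon$. If $\gamma\ge g$, then $\delta=1$.*

*Proof.* Rounding a direction changes each gap by at most 1. Fix an assigned mode $j$. A query from this mode misses its window with probability at most $e^{-(r-1/2)^2/2}\le\varepsilon/4$.

Every projected key centre is at distance at least $(\gamma-r-2)_+$ from the window. So the expected number of bits set in the window is at most $ne^{-(\gamma-r-2)_+^2/2}$. Each bin has length $2r/\delta$, and therefore has probability at most $r/\delta$ under mode $j$. Hence the query lands on a set bit of its window with probability at most $\varepsilon/4$.

The unassigned modes add at most $\varepsilon/2$. The last claim follows from the definition of $g$. □

**Calculation 4.5 (Local search).** *Let $\tau=g/\ell$. Algorithm 1 makes at most $\tau^{-2}$ updates in expectation. If it returns $w$, then $G'=\{j\in G:\operatorname{gap}(w,j)<g\}$ satisfies*
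$$\frac{|G'|}{|G|}+\frac{q(G')}{q(G)}\le\min\{64K^2\tau^2|G|,\ 8K\tau\sqrt d\}.$$

*Proof.* We work in the span of the $v_{ij}$. The $p_{ij}$ sum to 1, so $\operatorname{tr}H^2=1$. Define
$$F(u)=\sum p_{ij}|\langle u,v_{ij}\rangle|-\tfrac12\langle u,Hu\rangle,\qquad \Psi(x)=H^{-1}\sum p_{ij}\operatorname{sgn}(\langle x,v_{ij}\rangle)\,v_{ij}.$$
For a unit vector $y$, Cauchy–Schwarz gives
$$\langle y,\Psi(x)\rangle\le\Big(\sum p_{ij}\langle H^{-1}y,v_{ij}\rangle^2\Big)^{1/2}=1.$$
Hence every iterate satisfies $\|u\|\le1$ and $F(u)\le1$.

The concave quadratic $u\mapsto\sum p_{ij}\operatorname{sgn}(\langle x,v_{ij}\rangle)\langle u,v_{ij}\rangle-\frac12\langle u,Hu\rangle$ is at most $F$ everywhere, equals $F$ at $x$, and is maximised at $\Psi(x)$. Therefore $F(\Psi(x))\ge F(x)$.

Now consider an update. The set $Z$ is nonempty, so $\rho=\min(|Z|,d)\ge1$, and $p(Z)>4\tau\sqrt\rho$. For $(i,j)\in Z$, the variable $\langle\xi,v_{ij}\rangle$ is standard normal. By its symmetry,
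$$\mathbb E|\langle u+3\tau\xi,v_{ij}\rangle|\ge3\tau\sqrt{2/\pi}\ge|\langle u,v_{ij}\rangle|+1.39\tau .$$
For the other pairs, the absolute value does not decrease in expectation, by Jensen's inequality.

Let $\Pi$ be the orthogonal projection onto the space containing $\xi$. Its rank is at most $\rho$, so $\operatorname{tr}(\Pi H)\le\sqrt\rho$ by Cauchy–Schwarz. It follows that
$$\mathbb E\,F(\Psi(u+3\tau\xi))-F(u)\ge1.39\tau\,p(Z)-4.5\tau^2\sqrt\rho\ge\tau^2 .$$
Since $F$ starts at 0 and is at most 1 at every iterate, the expected number of updates is at most $\tau^{-2}$.

At termination, $|Z|/(2K|G|)\le p(Z)\le4\tau\sqrt{|Z|}$. This gives $\sqrt{|Z|}\le8K|G|\tau$, and so
$$p(Z)\le\min\{32K|G|\tau^2,\ 4\tau\sqrt d\}.$$
If $j\in G'$, then $|\langle w,v_{ij}\rangle|<\tau$ for some $i$. As $u=\|u\|w$ and $\|u\|\le1$, this pair belongs to $Z$. So the left side of the claimed inequality is at most $2Kp(Z)$. □

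**Calculation 4.6 (Counting).** *With probability at least $0.99$, the rejected set $E=\mathbb R^d\setminus A$ of a $b$-bit filter satisfies $\mathcal D^+(E)\le10b/n$. This holds even if $E$ may contain up to $b$ keys.*

*Proof.* Fix the instance and the seed. There are then at most $2^b$ possible sets $E$. If one of them has mass above $10b/n$, the number $N$ of keys in it satisfies
$$\Pr[N\le b]\le e^b\,\mathbb E e^{-N}\le\exp\big(b-10b(1-1/e)\big).$$
The union bound gives a failure probability of at most $e^{-4.62b}<0.01$. □

With many directions, the rejected slabs might overlap heavily near the keys while covering different queries, as in a Besicovitch set. The next calculation shows that this gains only a logarithmic factor in $k$ on a planar configuration.

We use the following theorem of Katz [10]. For any set $\Omega$ of at most $k$ unit vectors in $\mathbb R^2$, the operator
$$\mathcal Mf(x)=\max_{\theta\in\Omega}\ \sup_{h>0}\frac1{2h}\int_{-h}^h|f(x+t\theta)|\,dt$$
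satisfies $\|\mathcal Mf\|_2\le C_0\ln(2k)\|f\|_2$ for all $f\in L^2(\mathbb R^2)$.

**Calculation 4.7 (The half circle).** *Take equally weighted key centres $\mu_i=\ell(\cos\frac{\pi i}K,\sin\frac{\pi i}K,0,\dots,0)$ for $1\le i\le K$, and one query centre $\nu_1=0$. Let $\gamma=\ell\sin(\pi/2K)$. Then $\operatorname{gap}(w,1)\le\gamma$ for every unit vector $w$. Moreover, the rejected set $E$ of any projection filter with $k$ directions satisfies*
$$\mathcal D^-(E)\le e^{-9/2}+C_0^2K(\ell+4)^2\ln^2(2k)\,e^{(\gamma+4)^2/2}\,\mathcal D^+(E).$$

*Proof.* In the plane of the centres, every line through the origin makes an angle of at most $\pi/2K$ with some $\pm\mu_i$. Applying this to a line orthogonal to $w$ proves the first claim.

For the second claim, condition on the last $d-2$ coordinates. Under both distributions these are standard Gaussian and independent of the first two. Each slice of $E$ is a union of whole lines with at most $k$ directions. The desired inequality is preserved by averaging over slices, so we may assume that $d=2$. Let $\Omega$ be the set of directions of these lines.

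Let $E'$ be the part of $E$ within distance $\gamma+4$ of some key centre. On $E'$ the key density is at least $e^{-(\gamma+4)^2/2}/(2\pi K)$, so
$$\operatorname{area}(E')\le2\pi Ke^{(\gamma+4)^2/2}\,\mathcal D^+(E).$$

Take $x\in E$ with $\|x\|\le3$. Some line through $x$ with direction in $\Omega$ lies in $E$. By the first claim, this line passes within $\gamma+3$ of some $\mu_i$. Its point nearest to $\mu_i$ is within $\ell+3$ of $x$. The segment of length 2 centred at that point therefore lies in $E'$ and within $\ell+4$ of $x$. Hence $\mathcal M\mathbf 1_{E'}(x)\ge1/(\ell+4)$.

Chebyshev's inequality and Katz's theorem now give
$$\operatorname{area}(E\cap\{\|x\|\le3\})\le(\ell+4)^2\,C_0^2\ln^2(2k)\operatorname{area}(E').$$
The query density is at most $1/(2\pi)$, and the query mass outside this disc is $e^{-9/2}$. Combining these bounds proves the claim. □

**Calculation 4.8 (Small gaps cost memory).** *Let the key modes have equal weights, and let $\gamma>0$. Suppose that with probability at least $0.99$, query modes of total weight at least $3/4$ have gap at most $\gamma$ in all $k$ directions of a projection filter. If its FPR is at most $1/2$, then $b\ge ne^{-\gamma^2}/(160Kk^2)$.*

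*Proof.* Put $a=\gamma+\sqrt{2\ln(4k)}$, so that $e^{-a^2/2}\ge e^{-\gamma^2}/(16k^2)$. If the conclusion fails, then $10Kb/n<e^{-a^2/2}$.

With probability at least $0.98$, the event in the hypothesis and the event of Calculation 4.6 both occur. In that case each key mode gives the rejected set mass at most $e^{-a^2/2}$.

Let $P$ and $Q$ be unit-variance Gaussians on the line whose means differ by at most $\gamma$. The likelihood ratio $dQ/dP$ has $L^\lambda(P)$ norm at most $e^{(\lambda-1)\gamma^2/2}$. By Hölder's inequality with $\lambda=a/\gamma$, every set $W$ with $P(W)\le e^{-a^2/2}$ has
$$Q(W)\le e^{(\lambda-1)\gamma^2/2}P(W)^{1-1/\lambda}\le e^{-(a-\gamma)^2/2}=\frac1{4k}.$$

Take a query mode whose gaps are all at most $\gamma$. For each $t$, apply this bound with $W=\mathbb R\setminus A_t$, comparing the query mode with the key mode nearest to it in direction $w_t$. A union bound shows that a query from this mode is accepted with probability at least $3/4$. So the FPR is at least $0.98\cdot\frac34\cdot\frac34>\frac12$, a contradiction. □

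**Calculation 4.9 (A mixture with no good direction).** *Let $k\le M\le K$ and $K\ge2$. There is an instance with equally weighted key modes in which, for every unit vector $w$, the query modes with gap greater than*
$$\gamma=\frac{C\,\ell\,\sqrt{\ln K}\,\ln^2(2k)}{K\sqrt{\min(d,M/k)}}$$
*have total weight less than $1/(4k)$.*

*Proof.* We place the centres at random on two concentric spheres in a subspace of dimension $D$. A large $D$ shrinks the projections, while a small $D$ limits the choice of directions. The following parameters balance the two effects. Put $\Lambda=\ln(100k)$ and $\sigma=\sqrt{2\Lambda}>3$, and let
$$T=\Big\lfloor\frac K{4\Lambda}\Big\rfloor,\quad M'=\min\Big\{M,\Big\lfloor\frac T{16\sigma}\Big\rfloor\Big\},\quad J=\Big\lceil\frac{M'}{4k}\Big\rceil,\quad D=\min\Big\{d,\Big\lfloor\frac J{2\log_2K}\Big\rfloor\Big\}.$$
Since $M\le K$, we have $M'+2\ge M/(64\Lambda\sigma)$. Also $J+1\ge(M'+2)/(4k)$. It follows that
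$$D+2\ge\frac{\min(d,M/k)}{512\,\Lambda\sigma\log_2K}.$$
As $\Lambda\sqrt{\Lambda\sigma}=O(\ln^2(2k))$, it suffices to prove the claim with a gap of $O\big(\Lambda\ell/(K\sqrt{D+2})\big)$. If $D\le2$, the half circle does this. So assume that $D\ge3$, which implies $M'\ge1$ and $T\ge K/(8\Lambda)$.

*The centres.* Let $U$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. For a unit vector $w\in\mathbb R^D$, the density of $\langle w,U\rangle$ is
$$\frac{\Gamma(D/2)}{\sqrt{\pi D}\,\Gamma((D-1)/2)}\,(1-t^2/D)^{(D-3)/2},\qquad |t|<\sqrt D.$$
By Wendel's inequality $x/\sqrt{x+1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$, the leading constant lies between $\frac2{3\sqrt{2\pi}}$ and $\frac1{\sqrt{2\pi}}$. The second factor is at least $e^{-1/2}$ on $[-1,1]$. So the density is at most $2/5$ everywhere and at least $1/7$ on $[-1,1]$. The standard bound for spherical caps gives $\Pr[|\langle w,U\rangle|>\sigma]\le2e^{-\Lambda}$.

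Take $M'$ equally weighted query centres distributed as $U$, and $K$ key centres distributed as $\sigma U$, all independent. Every key centre is then at distance between $\frac23\sigma\sqrt D$ and $2\sigma\sqrt D$ from every query centre.

*One direction.* Fix $w$, and cut $[-\sigma,\sigma]$ into $T$ equal cells. A query centre projects into a given cell with probability at most $\sigma/T$. A key centre does so with probability at least $2/(7T)$. Hence any $h$ given cells contain no key centre with probability at most $e^{-2Kh/(7T)}\le e^{-\Lambda h}$.

Call a query centre *free* if it shares no cell with a key centre. Centres that project outside $[-\sigma,\sigma]$ count as free. Fix $J$ query centres, and let $h$ be the number of distinct cells that they occupy. They are all free with probability at most $\mathbb E e^{-\Lambda h}$.

Reveal these centres one at a time. Each increases $h$ by one, unless it falls outside $[-\sigma,\sigma]$ or into a cell already used. Thus
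$$\mathbb E e^{-\Lambda h}\le\big(e^{-\Lambda}+2e^{-\Lambda}+J\sigma/T\big)^J.$$
Using $M'/J\le4k$ and $M'\le T/(16\sigma)$, the probability that some $J$ query centres are free is at most
$$\Big(\frac{eM'}J\Big)^J\Big(\frac3{100k}+\frac{J\sigma}T\Big)^J\le\Big(\frac{12e}{100}+\frac e{16}\Big)^J\le2^{-J}\le K^{-2D}.$$

*All directions.* The unit sphere of $\mathbb R^D$ has a $1/(T\sqrt D)$-net with at most $(3T\sqrt D)^D\le K^{3D/2}$ points. With probability at least $1-K^{-D/2}>0$, every net point leaves at most $J-1<M'/(4k)$ query centres free. Fix centres for which this holds.

A query centre that is not free for a net point has gap at most $2\sigma/T$ in that direction. Moving the direction by at most $1/(T\sqrt D)$ changes the gap by at most $2\sigma/T$. So for every unit $w\in\mathbb R^D$, fewer than $M'/(4k)$ query centres have gap above $4\sigma/T$. The same holds for every unit $w\in\mathbb R^d$, since its component in $\mathbb R^D$ has norm at most 1.

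Finally, scale all centres by $\ell/(\frac23\sigma\sqrt D)$. The separation becomes at least $\ell$, and the norms become at most $3\ell/2$. The bound on the gaps becomes $6\ell/(T\sqrt D)\le48\Lambda\ell/(K\sqrt D)$. □

We can now prove the main results.

**Proof of Theorem 4.1.** (a) The zone theorem [9, 15] states that for any unit vectors $v_1,\dots,v_K$, some unit vector $w$ has $|\langle w,v_i\rangle|\ge\sin(\pi/2K)$ for all $i$. For each query mode $j$, apply it to the vectors $(\mu_i-\nu_j)/\|\mu_i-\nu_j\|$. This gives a direction in which mode $j$ has gap at least $\gamma$. Calculation 4.4 completes the proof.

(b) Use the half circle. The FPR is at most $1/2$, and the event of Calculation 4.6 has probability at least $0.99$. So some outcome has both $\mathcal D^+(E)\le10b/n$ and $\mathcal D^-(E)\ge0.49$. Since $e^{-9/2}<0.02$, Calculation 4.7 gives the bound.

Under the hypotheses of the final claim, $r$ is constant and $\ell=n^{o(1)}$. Both exponential factors are $n^{-\alpha^2+o(1)}$. The claim follows from (a), (b) and $b\ge1$. □

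**Proof of Theorem 4.2.** (a) We may lower $\ell$ until the relevant condition is an equality, so that $\tau^{-2}=(\ell/g)^2$ is polynomially bounded. By Calculation 4.4, it suffices to give a gap of $g$ to modes of total weight at least $1-\varepsilon/2$.

Under condition 1, split the query modes into at most $k$ groups, each of size at most $\lceil M/k\rceil\le2M/k$. Run Algorithm 1 on each group. By Calculation 4.5, the modes left with a gap below $g$ have total weight at most
$$\min\{128K^2\tau^2M/k,\ 8K\tau\sqrt d\}\le\varepsilon/2.$$

Under condition 2, we have $64K^2\tau^2M\le1/2$. Let $G_0$ contain all query modes. Let $G_{t+1}$ contain the modes of $G_t$ whose gap is below $g$ after Algorithm 1 is run on $G_t$, stopping if none remain. Put $f_t=\max\{|G_t|/M,\ q(G_t)\}$. Calculation 4.5 gives $f_{t+1}\le f_t^2/2$. Hence $f_k\le2^{1-2^k}\le\varepsilon/2$.

(b) Use the instance of Calculation 4.9. For a small enough $c$, its gap bound satisfies $\gamma^2\le\eta\ln n$. Whichever $k$ directions are chosen, modes of total weight at least $3/4$ have gap at most $\gamma$ in all of them. Calculation 4.8 gives the result. □

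**Proof of Proposition 4.3.** Store approximations $\tilde\mu_i,\tilde\nu_j$ within distance 1 of the centres. Let $\tilde v_{ij}$ be the unit vector pointing from $\tilde\nu_j$ to $\tilde\mu_i$. Put $h=\sqrt{2\ln(2K/\varepsilon)}$ and
$$V_j=\{z:\langle z-\tilde\nu_j,\tilde v_{ij}\rangle\le h+1\text{ for all }i\}.$$
For each $j$, store one bit recording whether $V_j$ contains a key. Reject a query if it lies in a region that contains no key.

A query from mode $j$ misses $V_j$ with probability at most $Ke^{-h^2/2}=\varepsilon/2$. For a key $z$ from mode $i$, the variable $\langle z-\tilde\nu_j,\tilde v_{ij}\rangle$ has mean at least $\ell-3$. So $V_j$ contains a key with probability at most $ne^{-(\ell-h-4)^2/2}\le\varepsilon/2$. □

### 4.1 Practical Considerations

The bounds have three consequences for the design of a PHBF.

(1) *The single-mode condition does not carry over to mixtures.* Take $d=2$, $K=\lceil\ln n\rceil$, and $\ell$ equal to any fixed multiple of $\ln n$. Then $\gamma=O(1)$ in Theorem 4.1(b). In a PHBF each partition has at least one bit, so $k\le b$. An FPR of at most $1/2$ on the half circle therefore requires $b=\Omega(n/\ln^5n)$. Proposition 4.3 handles the same data with $O(\ln n\ln\ln n)$ bits.

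(2) *Hash functions can replace separation only up to a point.* Suppose that $M\le\min(K,d)$. Up to logarithmic factors, the required separation falls as $1/\sqrt k$ until $k$ reaches $M$. Beyond that, further hash functions do not improve the worst-case memory exponent, even if there are $\exp(n^{o(1)})$ of them.

(3) *Selecting from random candidates adds a cost in the dimension.* Let $d\ge3$, and suppose that the directions are chosen from $S$ uniformly random unit vectors, as in [5]. The squared length of a candidate's component in the plane of the half circle exceeds $x\in[0,1]$ with probability $(1-x)^{(d-2)/2}$. So with probability at least $0.99$, every candidate has gap at most
$$\ell\sin(\pi/2K)\sqrt{2\ln(100S)/(d-2)}.$$
By Calculation 4.8, if $K$, $k$ and $b$ are $n^{o(1)}$ and the FPR is at most $1/2$, then $\ell=\Omega\big(K\sqrt{d\ln n/\ln(100S)}\big)$. On the same instance, and for fixed $\varepsilon$, Algorithm 1 needs only $\ell=O(K\sqrt{\ln n})$.

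## 5 CONCLUSIONS

We have studied what binned linear projections can achieve on separated Gaussian mixtures. With at least as many hash functions as query modes, we found the exact worst-case memory exponent in the range of Theorem 4.1. With $k\le M\le K$, we found the required separation at fixed FPR to within a factor $O(\sqrt{\ln K}\ln^2(2k))$, and gave an efficient procedure that attains the upper bound. In both cases the separation must grow at least linearly with the number of key modes, a cost that an unrestricted filter avoids.

We have not closed the logarithmic gap in Theorem 4.2, and we do not claim that its upper bound is tight when $M>K$. The directions that give the exact constant in Theorem 4.1 come from an existence theorem, and our efficient procedure loses a constant factor. The lower bounds concern worst-case placements of the centres, and we have not measured their effect on real datasets.
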